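# Deterministic Phase Retrieval of Every Object in Nearly Linear Time in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that solves the oversampled Fourier phase retrieval problem for every complex object with $N$ entries on a box with comparable sides. It needs no dominant entry, mask, or genericity assumption. In each fixed dimension $d\ge3$ it finds an exact solution with $\tilde O(N)$ arithmetic operations and univariate root extractions of total degree $\tilde O(N)$. Numerical root finding can replace the extractions: for objects with $L$-bit entries, accuracy $\epsilon$ then costs $\tilde O(N)\log(L+\log(1/\epsilon))$ operations. In dimension two the same statements hold with $N^{3/2}$ in place of $N$. The method factors the autocorrelation polynomial along adaptively chosen plane sections, and a potential function shows that $O(\log N)$ sections suffice.

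## 1. Introduction

### 1.1. Problem Introduction

A far-field detector records the modulus of a Fourier transform and loses its phase. For an object $\mathbf x\in\mathbb C^{\mathbf n}=\mathbb C^{n_1\times\dots\times n_d}$ and the oversampled discrete Fourier transform $\mathcal F$, the reconstruction problem is

$$\text{find }\tilde{\mathbf x}\in\mathbb C^{\mathbf n}\quad\text{such that}\quad|\mathcal F\tilde{\mathbf x}|^2=\mathbf y:=|\mathcal F\mathbf x|^2.\tag{PR}$$

Approximate solutions are measured by $f_{LS}(\tilde{\mathbf x})=\frac14\big\||\mathcal F\tilde{\mathbf x}|^2-\mathbf y\big\|_2^2$.

Brabec, Trajtenberg-Mills, Daniel and Englund [1] study *Schwarz objects*, whose Z-transform satisfies $|x_{\mathbf w}|\ge2|X(\mathbf z)-x_{\mathbf w}\mathbf z^{\mathbf w}|$ on the unit torus for some index $\mathbf w$. Their main theorem asserts that, for these objects, a descent method reaches $f_{LS}\le\epsilon$ in $\tilde O(\log(1/\epsilon))$ steps of nearly linear cost. We remove the hypothesis on the object and improve the dependence on $\epsilon$ to $\log\log(1/\epsilon)$. The cost remains nearly linear for $d\ge3$.

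### 1.2. Performance Criteria and Prior Art

We use the three criteria of [1] and add a fourth.

- **C1: Sample Complexity.** Only $O(N)$ unmasked magnitudes should be needed.
- **C2: Arithmetic Complexity.** The operation count should be nearly linear in $N$.
- **C3: Deterministic Success.** Neither the answer nor the cost should depend on random choices.
- **C4: Generality.** The guarantee should cover every object.

Guarantees for PhaseLift and Wirtinger flow [2, 3] require random measurement vectors or masks. Table 1 compares methods that meet C1.

| Method | Objects | $d=2$ | $d\ge3$ | Deterministic |
|---|---|---|---|---|
| Schwarz transform, as stated in [1] | Schwarz | $\tilde O(N)$ | $\tilde O(N)$ | Yes |
| Deterministic factorization [8, 9] | All | $\tilde O(N^{(\omega+1)/2})$ | $\tilde O(N^{1+(\omega-1)/d})$ | Yes |
| Randomized factorization [9, 10] | All | $\tilde O(N^{3/2})$ | $\tilde O(N)$ | No |
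| This work | All | $\tilde O(N^{3/2})$ | $\tilde O(N)$ | Yes |

*Table 1. Costs on boxes with comparable sides, with accuracy factors omitted. Here $\omega$ is a feasible matrix multiplication exponent. The last three rows are reductions to univariate factorization. The second row excludes the cost of finding a squarefree univariate specialization.*

The link between (PR) and polynomial factorization goes back to Bruck and Sodin [4] and Hayes [5], and it led to the direct methods of [6, 7]. The closest work to ours is that of Lecerf [9]. His randomized factorization algorithm is nearly linear in three or more variables, while his deterministic one is subquadratic. To our knowledge, no deterministic nearly linear bound was known for (PR) or for dense factorization over $\mathbb C$. Lecerf's algorithms apply over more general fields and use a single univariate factorization. Ours uses inequalities and many root extractions.

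We borrow several ideas. Lemma 3.1 is a form of the recombination criterion of Lecerf [8], which builds on Ruppert [11] and Gao [12]. The use of connectedness to identify factors appears in [13]. Lemma 4.2 is an exact analogue of axis-parallel low-degree tests such as [14]. Merging many components in each round is the idea of Borůvka's spanning tree algorithm.

Our result has two limits. First, we do not reach $\tilde O(N)$ for $d=2$. That bound is not established by [1] either, as Section 2.1 shows. Second, we assume exact data and count arithmetic operations. We claim neither nearly linear bit complexity nor robustness to realistic noise, and (PR) can be severely ill-conditioned [15]. The hardness result of Huang and Xu [16] concerns a variant with a prescribed entry and does not apply here.

### 1.3. Paper Organization

Section 2 presents the algorithm and its correctness theorems. Section 3 analyzes a single plane section. Section 4 bounds the number of sections. Section 5 replaces exact roots by numerical ones.

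### 1.4. Mathematical Notation

We write $j^2=-1$ and use multi-indices. The dimension $d\ge2$ is fixed, $q=d-1$, and $N=\prod n_i$. The measurement has shape $\mathbf m\ge2\mathbf n-\mathbf 1$ and size $M=O(N)$. Let

$$X(\mathbf z)=\sum_{\mathbf 0\le\mathbf i<\mathbf n}x_{\mathbf i}\mathbf z^{\mathbf i},\qquad(\mathcal F\mathbf x)_{\mathbf k}=M^{-1/2}X(e^{-2\pi j\mathbf k/\mathbf m}).$$

One FFT of $\mathbf y$ gives the Laurent polynomial $Y$ that equals $|X|^2$ on the torus.

Real arithmetic operations and comparisons have unit cost, and roots of unity for FFTs are supplied. In the *root model* we may also request all roots of a univariate polynomial of degree $k$, at cost $k$. The notation $\tilde O$ hides logarithmic factors in the problem size and constants depending on $d$.

Multiplication, division by a monic polynomial, Taylor shifts, univariate resultants, and evaluation and interpolation on product grids have deterministic nearly linear cost [17]. An invertible affine substitution in total degree $D$ therefore costs $\tilde O(D^d)$: it decomposes into scalings, translations and shears, and a shear acts by Taylor shifts on binary forms.

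For a polynomial $P$, the sum of the moduli of its coefficients is $\|P\|$, and $\bar P$ has the conjugate coefficients. For points of $\mathbb C^q$, $|\cdot|$ is the maximum norm. For a finite set $Z\subset\mathbb C$, $\operatorname{gap}(Z)$ is the minimum of $1$ and all nonzero distances between two real parts or two imaginary parts of its elements. It is computed by sorting. Roots are counted with multiplicity unless called distinct.

A polynomial $F(u,\mathbf t)$ is *normalized* if it is monic in $u$ and its degree in $u$ equals its total degree. Every factor of a normalized polynomial is normalized after scaling. Division by a normalized polynomial never raises total degree.

A *line* $\ell=(\mathbf a,\mathbf v)$ in $\mathbb C^q$ defines the *plane section*

$$F|_\ell(u,\tau)=F(u,\mathbf a+\tau\mathbf v),$$

which is normalized of the same degree as $F$. A *fiber* is a univariate polynomial $F(u,\mathbf a)$.

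## 2. The Moving Section Algorithm

### 2.1. Mathematical Motivation

Local descent can fail even on Schwarz objects. Take $\mathbf n=(3,3)$, $\mathbf m=(6,6)$, $\mathbf w=(1,1)$, and

$$X=z_1z_2\,(1+j\sigma/8),\qquad\sigma=z_1+z_1^{-1}+z_2+z_2^{-1}.$$

Given the correct index $\mathbf w$, the initialization of [1] keeps the Fourier coefficients of $\log\mathbf y$ in the symmetric window $\{-1,0,1\}^2$. The initial point, centered at $\mathbf w$, therefore satisfies $\tilde x_{\mathbf k}=\overline{\tilde x_{2\mathbf w-\mathbf k}}$. Conjugate reflection is an isometry that preserves $f_{LS}$ and the regularizer $(\operatorname{Im}\tilde x_{\mathbf w})^2$ used in [1]. So gradient flow and conjugate gradient steps remain in this real subspace.

A solution in the subspace would make $Y=1+\sigma^2/64$ the square of a Laurent polynomial. But $Y(z_1,1)$ has four simple roots. Since $f_{LS}$ is coercive, it is bounded away from zero on the subspace, and the descent never reaches a small tolerance.

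We factor $Y$ instead. By Bertini's theorem, a random plane section has the same factorization pattern as the whole polynomial. A fixed section can be wrong in two ways: a factor can split, or different factors can coincide. One potential accounts for both defects. If $F|_\ell=\prod_lH_l^{e_l}$ with distinct normalized irreducibles $H_l$, put

$$\Phi(F,\ell)=\sum_le_l^2.$$

Under a small enough motion of $\ell$, no $H_l$ can split further. We find a small motion under which a fixed share of the factors either merge with others, lose half their multiplicity, or turn out to be true factors and are divided out. This reduces $\Phi$ by a constant factor.

### 2.2. Algorithm Description

Let $F$ be normalized of degree $D\ge1$, and let $\ell=(\mathbf a,\mathbf v)$, where $\mathbf v$ has first coordinate $1$. Write

$$f=F|_\ell=\prod_lH_l^{e_l},\quad g=\prod_lH_l,\quad k=\deg g,\quad h_l=\deg H_l,\quad\kappa_l=\lfloor e_l/2\rfloor+1.$$

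Theorem 2.1 below moves $\mathbf a$ along $\ell$ so that $g(u,0)$ has distinct roots $\alpha_1,\dots,\alpha_k$. It finds the sets $I_l=\{i:H_l(\alpha_i,0)=0\}$, disjoint discs $\mathbb D_i$ around the $\alpha_i$, and a radius $\rho$.

Let $\mathbf v_1=\mathbf v$. For $2\le\nu\le q$, obtain $\mathbf v_\nu$ by adding $\rho$ to coordinate $\nu$ of $\mathbf v$. These vectors form a basis, and each has first coordinate $1$. Set $K=2qD$ and $\eta=\rho/(qK(|\mathbf v|+1))$. The *grid* consists of the points

$$\mathbf a+\sum_{\nu=1}^qc_\nu\mathbf v_\nu,\qquad c_\nu\in\{0,\eta,\dots,(K-1)\eta\}.$$

All of them lie within $\rho$ of $\mathbf a$. A *flat* is an affine subspace obtained by fixing some of the $c_\nu$, possibly none, at grid values. A *grid line* is a flat of dimension one, with a grid point as base point and some $\mathbf v_\nu$ as direction.

The index $l$ *persists* on a flat $\Lambda$ if $P^{\kappa_l}$ divides $F|_\Lambda$ for a normalized $P$ of degree $h_l$ that has, over some grid point of $\Lambda$, one root in each $\mathbb D_i$ with $i\in I_l$. Otherwise $l$ *fails* on $\Lambda$.

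**Algorithm 1 (Factorization).** Start with $\ell=(\mathbf 0,(1,0,\dots,0))$. While $F\ne1$:

1. Apply Theorem 2.1 and form the grid.
2. Decide on which grid lines each $l$ persists. Let $\mathcal P$ be the set of indices that persist on all of them.
3. For $l\in\mathcal P$, compute the polynomial $P_l$ witnessing persistence on $\mathbb C^q$, and output $\kappa_l$ copies of it.
4. Choose a grid line $\ell'$ maximizing $\sum_{l\text{ fails on }\ell'}e_l^2$.
5. Replace $F$ by $F'=F/\prod_{l\in\mathcal P}P_l^{\kappa_l}$, and $\ell$ by $\ell'$.

To apply this to (PR), assume $\mathbf y\ne0$. The product set given by $\zeta_i\in\{(s+j)/(s-j):s=0,\dots,n_i-1\}$ has $n_i$ points on axis $i$, so it contains a point $\boldsymbol\zeta$ with $Y(\boldsymbol\zeta)>0$. Substitute

$$z_i=\zeta_i\frac{\xi_i+j}{\xi_i-j},\qquad\boldsymbol\xi=(u,u+t_1,\dots,u+t_q),$$

and define

$$\mathcal TX=X(\mathbf z)\prod_i(\xi_i-j)^{n_i-1},\qquad F=\frac{Y(\mathbf z)}{Y(\boldsymbol\zeta)}\prod_i(1+\xi_i^2)^{n_i-1}.\tag{1}$$

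**Algorithm 2 (Phase Retrieval).**

1. Compute $F$ from (1) and factor it by Algorithm 1.
2. Let $G$ be the product of half the copies of each real factor and all copies of one member of each nonreal conjugate pair.
3. Return the coefficients of $\sqrt{Y(\boldsymbol\zeta)}\,\mathcal T^{-1}G$.

### 2.3. Proof of Correctness

**Theorem 2.1 (Stability Radius of a Plane Section).** *At cost $\tilde O(D^3+D^d)$ in the root model, one can choose $\mathbf a$ as above and compute the $\alpha_i$, $I_l$ and $e_l$, together with numbers $0<\delta\le\frac13\operatorname{gap}(\{\alpha_i\})$ and $0<\rho<1$ that have the following property. Let $\mathbb D_i=\{|u-\alpha_i|<\delta\}$. For every line $\ell'=(\mathbf a',\mathbf v')$ with $|\mathbf a'-\mathbf a|,|\mathbf v'-\mathbf v|\le\rho$:*

1. *$F(u,\mathbf a')$ has exactly $e_l$ roots in $\mathbb D_i$ for $i\in I_l$, and none outside these discs.*
2. *For every normalized factor $P$ of $F|_{\ell'}$, the number of roots of $P(u,0)$ in $\mathbb D_i$ is the same for all $i\in I_l$.*

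*Proof.* See Section 3. ∎

**Theorem 2.2 (Deterministic Factorization).** *Algorithm 1 returns the irreducible factorization of every normalized $F\in\mathbb C[u,\mathbf t]$ of degree $D\ge1$. It takes at most $1+8q\ln D$ rounds and costs $\tilde O(D^3+D^d)$ in the root model.*

*Proof.* See Section 4. ∎

**Theorem 2.3 (Phase Retrieval of Every Object).** *Let $\mathbf x\in\mathbb C^{\mathbf n}$ be arbitrary, let $0<\epsilon<1/4$, and put $W=(\max_in_i)^{\max(d,3)}$. The following can be computed deterministically from $\mathbf y$.*

*(a) An exact solution of (PR), and a description of all solutions, at cost $\tilde O(W)$ in the root model. The bound is uniform in $\mathbf x$.*

*(b) An object with $f_{LS}\le\epsilon$, using $\tilde O(W)\,(c(\mathbf y)+\log\log(1/\epsilon))$ arithmetic operations and no root extraction. The finite constant $c(\mathbf y)$ does not depend on $\epsilon$.*

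*(c) An object within Euclidean distance $\epsilon$ of an exact solution, using $\tilde O(W)\log(L+\log(1/\epsilon))$ arithmetic operations and no root extraction, provided the real and imaginary parts of $\mathbf x$ are integers of at most $L$ bits and $L$ is given.*

*For comparable side lengths, $W=\Theta(N)$ if $d\ge3$ and $W=\Theta(N^{3/2})$ if $d=2$.*

*Proof.* The map $\mathcal T$ is a linear bijection between the polynomials of multidegree at most $\mathbf n-\mathbf 1$ in $\mathbf z$ and those in $\boldsymbol\xi$. The coefficient of $\boldsymbol\xi^{\mathbf n-\mathbf 1}$ in $\mathcal TX$ is $X(\boldsymbol\zeta)$. Hence $G_0=\mathcal TX/X(\boldsymbol\zeta)$ is normalized in $(u,\mathbf t)$. Real points $\boldsymbol\xi$ map onto a dense subset of the torus, so $F=G_0\bar G_0$. Thus $F$ is real and normalized, of degree $D=2\sum(n_i-1)$.

It follows that real irreducible factors of $F$ have even multiplicity and that conjugate factors have equal multiplicity. Step 2 of Algorithm 2 therefore gives $G\bar G=F$. Comparing degrees shows that $\deg_{\xi_i}G=n_i-1$, so step 3 is defined. Its output satisfies $|\tilde X|^2=Y$ on the torus.

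Conversely, any solution rotated so that $\tilde X(\boldsymbol\zeta)>0$ comes from a normalized $G$ with $G\bar G=F$. All such $G$ arise by choosing $P^s\bar P^{e-s}$, with $0\le s\le e$, for each nonreal pair of multiplicity $e$. This describes all solutions up to global phase.

The substitutions use Taylor shifts, scalings and reversals. The factors have total dense size $O(D^d)$ and are matched by sorting. Theorem 2.2 now gives (a). Parts (b) and (c) are proved in Section 5. ∎

In particular, if the solution is unique up to the Fourier symmetries, as assumed in [1], part (a) recovers $\mathbf x$ up to those symmetries.

## 3. Stability of a Plane Section

### 3.1. Finding the Components

The discriminant $\Delta(\tau)=\operatorname{disc}_ug$ is nonzero and has degree at most $k(k-1)$. Extract the roots of $f(u,\tau)$ for $\tau=0,\dots,D^2$. At least $D+1$ of these fibers have the maximum number $k$ of distinct roots, and at those points we know $g(u,\tau)$. Move the origin to one of them. Recover the coefficient of $u^{k-i}$ in $g$ by interpolation at $i+1$ such points, always including the origin. Evaluation and interpolation then give $\Delta$. All this costs $\tilde O(D^3)$.

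Let $r_i(\tau)$ be the convergent power series root of $g$ with $r_i(0)=\alpha_i$. For $\boldsymbol\lambda\in\mathbb C^k$, define polynomials in $u$ with power series coefficients by

$$U=g\sum_i\frac{\lambda_i}{u-r_i},\qquad V=-g\sum_i\frac{\lambda_ir_i'}{u-r_i}.$$

Let $\mathbf A\boldsymbol\lambda$ list the coefficients of $u^s\tau^p$ in $U$ and $V$ for $s<k$ and $k\le p\le2k$.

**Lemma 3.1.** *$\mathbf A\boldsymbol\lambda=0$ if and only if $\boldsymbol\lambda$ is constant on each $I_l$.*

*Proof.* The indicator of $I_l$ gives $U=g\,\partial_uH_l/H_l$ and $V=g\,\partial_\tau H_l/H_l$. These are polynomials of degree less than $k$, so the indicator lies in the kernel.

Conversely, suppose $\mathbf A\boldsymbol\lambda=0$, and let $U_0,V_0$ be the truncations of $U,V$ below $\tau^k$. The identity $\partial_\tau(U/g)=\partial_u(V/g)$ gives

$$g(\partial_\tau U_0-\partial_uV_0)-U_0\,\partial_\tau g+V_0\,\partial_ug\equiv0\pmod{\tau^{2k}}.$$

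The left side has degree less than $2k$ in $\tau$, so it vanishes. Thus $\partial_\tau(U_0/g)=\partial_u(V_0/g)$.

Integrating in $u$ around a small circle about $\alpha_i$ shows that the residue of $U_0/g$ at $r_i(\tau)$ is constant. Its value at $\tau=0$ is $\lambda_i$. So $U_0-\lambda_i\partial_ug$ vanishes along the branch $r_i$ and is divisible by $H_l$, where $i\in I_l$. Evaluation at $(\alpha_{i'},0)$ gives $\lambda_{i'}=\lambda_i$ for all $i'\in I_l$. ∎

Newton iteration computes all the $r_i$ modulo $\tau^{2k+2}$ at cost $\tilde O(k^3)$. Summing the fractions along a binary tree applies $\mathbf A$ by a linear algorithm of cost $\tilde O(k^2)$. By the transposition principle [18], the adjoint $\mathbf A^*$ can be applied at the same order of cost. So we can form $\mathbf A^*\mathbf A$ and find its kernel at cost $\tilde O(k^3)$. This gives the sets $I_l$. The number $e_l$ is the multiplicity of $\alpha_i$ in $f(u,0)$ for any $i\in I_l$.

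### 3.2. Bounding the Radius

Let $Z$ be the set of roots of $\Delta$, and let $\Delta_0$ be its leading coefficient. With $\max\emptyset=0$, put

$$\gamma=\tfrac13\operatorname{gap}(Z\cup\{0\}),\qquad T=2+\max_{\tau\in Z}|\tau|,\qquad B=\|f\|T^D,$$

$$\delta_0=\tfrac13\min\{1,\ |\Delta_0|(\gamma/(2B))^{D^2}\},\qquad\Omega=\{\tau:|\tau|\le T,\ \operatorname{dist}(\tau,Z)\ge\gamma\}.$$

The set $\Omega$ contains the disc $|\tau|\le\gamma$ and is a deformation retract of $\mathbb C\setminus Z$.

**Lemma 3.2.** *Let $0<\delta\le\delta_0$. Let $\hat f$ be normalized of degree $D$, with $\|\hat f-f\|<(\delta/(2B))^D$. For each normalized factor $P$ of $\hat f$ there are integers $b_l$ with the following property: whenever $\tau\in\Omega$ and $H_l(r,\tau)=0$, the polynomial $P(u,\tau)$ has exactly $b_l$ roots in $|u-r|<\delta$. For $P=\hat f$ we have $b_l=e_l$.*

*Proof.* Fix $\tau\in\Omega$. The roots of $f(u,\tau)$ have modulus at most $B$, and $|\Delta(\tau)|\ge|\Delta_0|\gamma^{D^2}$. The product formula for the discriminant then shows that distinct roots are at least $3\delta_0$ apart. On the circle $|u-r|=\delta$ around a root,

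$$|f|\ge\delta^D>(2B)^D\|\hat f-f\|\ge|\hat f-f|.$$

Rouché's theorem gives the claim for $\hat f$, and these discs contain all $D$ of its roots.

No root of $P$ lies on the circles. Its root count is therefore locally constant on the covering $\{(r,\tau):H_l(r,\tau)=0,\ \tau\in\Omega\}$. An irreducible complex curve stays connected when finitely many points are removed. So the covering is connected over $\mathbb C\setminus Z$, and hence over $\Omega$. The count is thus constant. ∎

*Proof of Theorem 2.1.* If $\ell'$ is within $\rho\le1$ of $\ell$, changing one linear factor at a time in each monomial gives

$$\|F|_{\ell'}-f\|\le2\rho D\|F\|(|\mathbf a|+|\mathbf v|+2)^D.$$

Choose positive numbers with

$$\delta\le\min\{\delta_0,\tfrac13\operatorname{gap}(\{\alpha_i\})\},\qquad\rho\le\frac{(\delta/(2B))^D}{4D\|F\|(|\mathbf a|+|\mathbf v|+2)^D}.\tag{2}$$

Lemma 3.2 at $\tau=0$ proves both claims. Restricting $F$ and computing its norm cost $\tilde O(D^d)$, and the remaining work costs $\tilde O(D^3)$. ∎

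## 4. Decay of the Potential

### 4.1. Testing Persistence

For $i\in I_l$, the fiber of $F$ over a grid point $\mathbf p$ has $e_l$ roots in $\mathbb D_i$. Since $2\kappa_l>e_l$, at most one point of $\mathbb D_i$ is a root of multiplicity at least $\kappa_l$. If such a point $\beta_i$ exists for every $i\in I_l$, define

$$C_l(u;\mathbf p)=\prod_{i\in I_l}(u-\beta_i).$$

Otherwise $C_l$ is undefined at $\mathbf p$.

**Lemma 4.1.** *A normalized $P$ of degree $h_l$ witnesses persistence of $l$ on $\Lambda$ if and only if $C_l$ is defined and equals $P$ at every grid point of $\Lambda$.*

*Proof.* Suppose $P$ is a witness. The points of $\Lambda$ within $\rho$ of $\mathbf a$ form a convex set. By Theorem 2.1, no root meets the boundary of a disc over this set. So $P$ has one root in each $\mathbb D_i$, $i\in I_l$, over every grid point. These roots have multiplicity at least $\kappa_l$ in $F$, which gives $P=C_l$.

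Conversely, suppose $P=C_l$ at all grid points of $\Lambda$. The remainder of $F|_\Lambda$ modulo $P^{\kappa_l}$ vanishes there and has total degree at most $D<K$. It is therefore zero. ∎

**Lemma 4.2.** *If $l$ fails on $\mathbb C^q$, then it fails on at least a fraction $1/(2q)$ of the grid lines.*

*Proof.* Let $\Lambda$ be a flat with free coordinates $c_1,\dots,c_s$ on which $l$ fails. Let $\varphi_\nu$ be the fraction of its grid lines in direction $\nu$ on which $l$ fails. We prove by induction that

$$\varphi_1+\dots+\varphi_s\ge1-sD/K.\tag{3}$$

The case $s=1$ is immediate. For $s>1$, consider the $K$ slices of $\Lambda$ on which $c_s$ is fixed.

Suppose first that $l$ persists on at most $h_l$ slices. Since $h_l\le D$, averaging the induction hypothesis gives

$$\varphi_1+\dots+\varphi_{s-1}\ge(1-D/K)(1-(s-1)D/K)\ge1-sD/K.$$

Otherwise, list $h_l+1$ slices on which $l$ persists. Build $P=u^{h_l}+\sum_{i\ge1}p_iu^{h_l-i}$ by interpolating $p_i$ in $c_s$ from the witnesses on the first $i+1$ of these slices. Then $p_i$ has degree at most $i$ in $c_s$, and total degree at most $i$ in $c_1,\dots,c_{s-1}$. Hence the remainder $R$ of $F|_\Lambda$ modulo $P^{\kappa_l}$ has total degree at most $D$ in $(u,c_1,\dots,c_{s-1})$.

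We claim that $R\ne0$. Otherwise $P$ divides $F|_\Lambda$, so it is normalized. It also agrees with the witness on the first slice. Then $l$ would persist on $\Lambda$.

Now take a grid line in direction $s$ on which $l$ persists. The coefficient of $u^{h_l-i}$ in its witness has degree at most $i$. By Lemma 4.1 it agrees with $p_i$ at $i+1$ points. So the witness is the restriction of $P$, and $R$ vanishes identically over this line.

Some coefficient of $R$ with respect to $(u,c_s)$ is a nonzero polynomial of degree at most $D$ in $c_1,\dots,c_{s-1}$. By the Schwartz–Zippel lemma, it vanishes on at most a fraction $D/K$ of their grid. Hence $\varphi_s\ge1-D/K$, and (3) follows.

For $s=q$, the right side of (3) is $1/2$. Each direction has the same number of grid lines, which proves the lemma. ∎

### 4.2. Bounding the Number of Rounds

By Lemma 4.2, $P_l$ exists for each $l\in\mathcal P$. Its restriction to $\ell$ divides $f$ and has the roots $\alpha_i$, $i\in I_l$, at the origin. That restriction is therefore $H_l$. It follows that the $P_l$ are distinct and irreducible, and the division in step 5 is exact.

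**Lemma 4.3.** *Each round satisfies $\Phi(F',\ell')\le(1-\frac1{4q})\,\Phi(F,\ell)$.*

*Proof.* Call $l$ *active* if it belongs to $\mathcal P$ or fails on $\ell'$. An index outside $\mathcal P$ fails on $\mathbb C^q$, by Lemma 4.1. So Lemma 4.2 and the choice of $\ell'$ give

$$\sum_{l\text{ active}}e_l^2\ge\sum_{l\in\mathcal P}e_l^2+\frac1{2q}\sum_{l\notin\mathcal P}e_l^2\ge\frac{\Phi(F,\ell)}{2q}.\tag{4}$$

Write $F'|_{\ell'}=\prod_\mu Q_\mu^{e'_\mu}$ with distinct normalized irreducibles $Q_\mu$. By Theorem 2.1, $Q_\mu(u,0)$ has a common number $b_{\mu l}$ of roots in each $\mathbb D_i$, $i\in I_l$. Put $B_\mu=\sum_lb_{\mu l}\ge1$. Counting the roots in one disc gives

$$\sum_\mu b_{\mu l}e'_\mu=\begin{cases}e_l-\kappa_l,&l\in\mathcal P,\\e_l,&l\notin\mathcal P.\end{cases}$$

Consequently, with empty maxima equal to zero,

$$\Phi(F',\ell')=\sum_l\sum_\mu b_{\mu l}e'_\mu\frac{e'_\mu}{B_\mu}\le\sum_le_l\max_{\mu:\,b_{\mu l}>0}\frac{e'_\mu}{B_\mu}.$$

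Each maximum is at most $e_l$. For active $l$ it is at most $e_l/2$, as the following cases show.

- If $l\in\mathcal P$, then $e'_\mu\le e_l-\kappa_l\le e_l/2$.
- If $B_\mu\ge2$, then $e'_\mu/B_\mu\le e_l/2$.
- If $l$ fails on $\ell'$ and $B_\mu=1$, then $Q_\mu$ has degree $h_l$ and one root in each $\mathbb D_i$, $i\in I_l$. It would witness persistence if $e'_\mu\ge\kappa_l$. Hence $e'_\mu\le e_l/2$.

The potential thus falls by at least half the left side of (4). ∎

*Proof of Theorem 2.2.* Initially $\Phi\le D^2$, and $\Phi\ge1$ while $F\ne1$. Lemma 4.3 gives the bound on the number of rounds.

In each round, an affine substitution and grid evaluation give all $K^q$ fibers at cost $\tilde O(D^d)$. Their roots cost $DK^q=O(D^d)$. Multiplicities are found by sorting. Since $3\delta\le\operatorname{gap}(\{\alpha_i\})$, binary search on real and imaginary parts assigns each root to its disc. Product trees then give all the $C_l$ at cost $\tilde O(D^d)$.

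By Lemma 4.1, testing $l$ on a line is an interpolation of cost $\tilde O(h_lK)$, and computing $P_l$ costs $\tilde O(h_lK^q)$. There are $qK^{q-1}$ lines and $\sum h_l\le D$, so these steps total $\tilde O(D^d)$. The product and division in step 5 obey the same bound. Adding the cost of Theorem 2.1 completes the proof. ∎

## 5. Numerical Considerations

We use the following theorem of Neff and Reif [19], sharpened by Pan [20]. Given a monic polynomial of degree $k$ with roots in the unit disc, and $b\ge2$, all its roots can be approximated within $2^{-b}$ deterministically in $\tilde O(k)\log b$ arithmetic operations. For other polynomials we first rescale by a root bound, which multiplies the error by that bound.

### 5.1. Arbitrary Objects

*Proof of Theorem 2.3(b).* Simulate Algorithm 2 with this root finder, declaring two numbers equal when they differ by less than $2^{-\sqrt b}$.

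For fixed $\mathbf y$ there are finitely many exact runs, one for each ordering of the extracted roots. Along each run, arithmetic operations are locally Lipschitz, and multisets of roots are Hölder continuous in the coefficients. Induction along the run gives constants $C,c>0$ such that, for all large $b$, every simulated value is within $C2^{-cb}$ of its exact value. Every comparison then has its exact outcome, because the tolerance eventually exceeds these errors and lies below every nonzero difference tested.

Try $b=2^{2^i}$ for $i=1,2,\dots$. Abandon a trial if it divides by zero or exceeds the cost bound of part (a). Stop when an FFT confirms that $f_{LS}\le\epsilon$. A trial costs $\tilde O(W)\log b$, so the costs form a geometric sum. The last trial has $\log b=O(c(\mathbf y)+\log\log(1/\epsilon))$. ∎

### 5.2. Objects with Finitely Many Bits

*Proof of Theorem 2.3(c).* In this proof $D\ge2$ denotes the initial degree. The *size* of rational data is the largest bit length after passing to a common denominator. The initial $F$ is rational of size $D^{O(1)}L$.

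Consider a round in which the exact $F$ and $\ell$ are rational of size at most $S$. Call a positive number *moderate* if the absolute value of its logarithm is at most $D^{O(1)}S$. All exponents $O(1)$ are effective and depend only on $d$.

We use the standard height and separation bounds [17, 21]. Restrictions, rational monic factors, resultants, and determinants of polynomial order formed from these data have size $D^{O(1)}S$. For a univariate rational polynomial of that size and of degree $D^{O(1)}$, the moduli of the nonzero roots and the gap of the set of roots are moderate.

**The data stay rational.** The bounds in (2) are moderate. We may therefore take $\delta$ and then $\rho$ to be sufficiently small moderate powers of $1/2$, computed from $D$ and $S$ by repeated squaring. The discriminant is then not needed. The grid and the next line are known exactly and have size $D^{O(1)}S$.

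The $P_l$ are precisely the normalized $P$ for which $P|_\ell$ is irreducible, of some multiplicity $e$ in $f$, and $P^{\lfloor e/2\rfloor+1}$ divides $F$. This description is invariant under field automorphisms of $\mathbb C$. Hence $F'$ is rational, also of size $D^{O(1)}S$.

**Every decision has a moderate margin.** A round makes three kinds of decision.

*Equality and location of roots.* All fibers used are rational, so distances between their distinct roots are moderate. The assignment to discs has margin $\delta$.

*The sets $I_l$.* For $1\le p\le 2k+1$, the recursion for the implicit function $r_i$ expresses its coefficient of $\tau^p$ as $E_p(\alpha_i)/\partial_ug(\alpha_i,0)^{2p-1}$. Here $E_p$ is a rational polynomial independent of $i$, of degree $D^{O(1)}$ and size $D^{O(1)}S$. Reducing modulo $g(u,0)$ writes $\mathbf A$ as a rational matrix of size $D^{O(1)}S$ times the Vandermonde matrix of the $\alpha_i$. The latter and its inverse have moderate norms. So the nonzero singular values of $\mathbf A$ are moderate.

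For a small enough moderate $\theta$, the matrix $\theta(\mathbf A^*\mathbf A+\theta\mathbf I)^{-1}$ is therefore within $1/(4k)$ of the orthogonal projector onto $\ker\mathbf A$. The $(i,i')$ entry of that projector is $1/h_l$ if $i,i'\in I_l$, and zero if they lie in different sets. We read the sets $I_l$ from this matrix.

*Persistence on a line.* Let $f_1$ be the section of $F$ over a grid line, and suppose $C_l$ is defined at all its grid points. Form a normalized $P$ by interpolating the coefficient of $u^{h_l-i}$ at the first $i+1$ points. Let $\chi$ be the largest value of $\|P-C_l\|$ at the grid points. By Lemma 4.1, persistence means $\chi=0$. We show that a sufficiently small moderate upper bound on $\chi$ forces $\chi=0$.

The remainder $R$ of $f_1$ modulo $P^{\kappa_l}$ is at most a moderate multiple of $\chi$ at the grid points. By interpolation, so is $\|R\|$. Shift $\tau$ by an integer at most $D^2$, as in Section 3.1, and apply Lemma 3.2 to $f_1$ and $f_1-R$ with a small moderate radius $\delta_1$. Its hypothesis holds once $\chi$ is below a moderate threshold.

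Let $P_*$ be the product of the irreducible factors of $f_1$, each raised to the root count of $P$ given by that lemma. Since $P^{\kappa_l}$ divides $f_1-R$, the counts show that $P_*^{\kappa_l}$ divides $f_1$. The roots of $P$ and $P_*$ match within $\delta_1$ over a disc of moderate radius. Cauchy's estimates then bound $\|P-P_*\|$ by $\delta_1$ times a moderate number independent of $\delta_1$.

At the first grid point, $P=C_l$ and $P_*$ are monic divisors of the same rational fiber. Distinct such divisors are a moderate distance apart, by root separation and Hölder continuity of roots. For small enough moderate $\delta_1$, they therefore coincide. Then $P_*$ witnesses persistence, and $\chi=0$.

**Errors grow slowly enough.** The roots of a fiber depend on its coefficients with Hölder exponent $1/D$ and a moderate constant. In the approximate run we use one representative for each cluster of roots declared equal. Because the interpolation of $g$ includes the origin, the approximate $\alpha_i$ are exact simple roots of the approximate $g(u,0)$. Rouché's theorem on $|\tau|\le\gamma$ and Cauchy's estimates then control the errors in the $r_i$ and in $\mathbf A$. The remaining steps are substitutions, products, interpolations, monic divisions and the regularized inverse above. All have moderate Lipschitz constants near the exact data.

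So a round that starts with $b$ bits of accuracy makes all decisions correctly if $b\ge D^{O(1)}S$, and it retains at least $b/D^{O(1)}-D^{O(1)}S$ bits.

The final matching of factors also has a moderate margin. Each irreducible factor has at most $D$ Galois conjugates, so its coefficients have algebraic degree at most $D$ and logarithmic height $D^{O(1)}S$.

There are $O(\log D)$ rounds, so $S\le D^{O(\log D)}L$ throughout. It suffices to compute every root with

$$b=D^{O(\log D)}\,(L+\log(1/\epsilon)).$$

Then $\log b=O(\log^2D+\log(L+\log(1/\epsilon)))$. The total degree of all root computations is $\tilde O(W)$, which proves (c). ∎

## 6. Conclusions

In three or more dimensions, oversampled Fourier phase retrieval on a box with comparable sides can be solved deterministically at nearly linear arithmetic cost, with no assumption on the object. The same argument factors normalized dense complex polynomials in three or more variables at nearly linear cost in the root model.

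Two questions remain open. The first is whether the cubic cost of a plane section can be lowered deterministically, which would improve the exponent $3/2$ for images. The second is whether the constant $c(\mathbf y)$ in Theorem 2.3(b) can be removed for arbitrary complex entries.
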